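# A Short Convergence Proof for Counterfactual Learning to Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual Learning to Rank (LTR) fits a ranker to logged clicks and corrects for their bias with Inverse Propensity Scoring (IPS). Jagerman and de Rijke proved that IPS-weighted Stochastic Gradient Descent (SGD) has expected error at most $BMG/\sqrt T$, where $M$ is the largest IPS weight. They also proved that their sampling algorithm, CounterSample, replaces $M$ by the average weight $\bar M$. Their argument imports a textbook lemma, whose proof tracks the distance to the optimum through a recursion.

We derive both bounds, with the same assumptions, learning rates and constants, from one four-line chain that imports no lemma. The optimum is treated as a zeroth gradient step. The error is then bounded by the negated sum of all pairwise inner products of the steps, which is at most half the sum of their squared lengths. The proof needs no recursion, no telescoping sum and no theorem on unbiased gradients. It rests on the same nonnegative square as the classical proof, and an example shows that no other square can take its place.

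## 1 Introduction

Clicks are a plentiful source of training data for rankers, but they depend on what users happen to examine. Counterfactual LTR compensates by dividing the loss of each click by the probability that the clicked item was examined [6]. An SGD learner can apply this correction to the size of its steps, or to the frequency with which it visits each click.

Jagerman and de Rijke [5] analyze both options. Their main result, Theorem 3, bounds the error of the second option, CounterSample. Its proof combines an unbiasedness result (their Theorem 2) with their analysis of the first option (their Theorem 1). That analysis in turn calls on Lemma 14.1 of Shalev-Shwartz and Ben-David [11]. The shortest self-contained proofs that we know of are more direct, but still establish a one-step recursion and then sum it over time.

The recursion can be avoided. Both algorithms start at zero and never project, so the vector from an iterate to the optimum is the optimum plus all earlier gradient steps. Convexity pairs this vector with the current step. Over a whole run, every pair of vectors therefore occurs exactly once, just as in the expansion of a squared norm.

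This paper contributes:

- a four-line proof of both convergence theorems of [5] at full strength; and
- a comparison with the shortest earlier proofs, stating which steps disappear and which remain.

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 contains the entire proof. Section 5 spells out the result for CounterSample and gives an example that attains the bound. Section 6 concludes.

## 2 Related Work

### 2.1 Counterfactual LTR and Weighted Sampling

The IPS objective that we study is due to Joachims et al. [6], and CounterSample is due to [5]. Needell et al. [7, Sections 3.2 and 4.2] and Zhao and Zhang [13] had earlier studied, for general finite sums, how weight can be moved between the losses and the sampling distribution. We use their viewpoint to treat both algorithms at once. We claim no new algorithm or rate.

### 2.2 Convergence Proofs for SGD

The standard proof follows the squared distance between the iterate and the optimum. It appears in Nemirovski et al. [8], in [11], and in the handbook of simple proofs by Garrigos and Gower [4]. A variant first proves Zinkevich's regret bound [14] by the same recursion, and then applies the online-to-batch conversion of Cesa-Bianchi et al. [1]; see Orabona [10]. From this variant we borrow the idea of averaging losses rather than gradients. We do not use the regret bound.

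### 2.3 Exact Identities and Certificates

Two lines of work are closest to ours. Streeter and McMahan [12, Lemma 2] prove, by induction and in one dimension, an exact formula for the cumulative reward of constant-step gradient descent. It involves the square of the sum of the gradients and the sum of their squares. The comparison point does not occur in the formula and is handled by a separate argument.

Performance estimation [2] expresses convergence proofs as certificates on the Gram matrix of the initial displacement and the gradients. For minimax-optimal deterministic subgradient methods, Zoll and Grimmer [15, Lemma 3.3] show that the semidefinite part of the certificate is one specific square.

That square is the one we use, so the underlying algebra is known. Our contribution is a direct derivation of the stochastic theorem from it, in which the optimum and the gradient steps are handled together.

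## 3 Background

### 3.1 Learning from Biased Clicks

A click log consists of $n$ clicks. Click $i$ has a known propensity $p_i>0$ and a convex loss $f_i:\mathbb R^m\to\mathbb R$, such as the pairwise hinge loss of a linear ranker. The objective and the two weight statistics are

$$
R_{\mathit{IPS}}(w)=\frac1n\sum_{i=1}^n\frac{f_i(w)}{p_i},\qquad
M=\max_i\frac1{p_i},\qquad
\bar M=\frac1n\sum_{i=1}^n\frac1{p_i}.
$$

Where $f_i$ is not differentiable, $\nabla f_i(w)$ denotes a fixed choice of subgradient. In either case, $f_i(u)\ge f_i(w)+\langle\nabla f_i(w),u-w\rangle$ for all $u$.

### 3.2 Weighting and Sampling

Let $P$ be a probability distribution on the clicks, and let $c_1,\dots,c_n>0$ be scale factors with

$$
P(i)\,c_i=\frac1{np_i}\quad\text{for all } i. \tag{1}
$$

> **Algorithm 1: IPS-corrected SGD**
>
> 1. Set $w_1=0$.
> 2. For $t=1,\dots,T$: draw $i_t\sim P$ independently of earlier draws, and set $g_t=c_{i_t}\nabla f_{i_t}(w_t)$ and $w_{t+1}=w_t-\eta g_t$.
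> 3. Return $\bar w=\frac1T\sum_{t=1}^T w_t$.

The two algorithms of [5] are the following instances.

| | $P(i)$ | $c_i$ | $C=\max_i c_i$ |
|---|---|---|---|
| IPS-weighted SGD | $1/n$ | $1/p_i$ | $M$ |
| CounterSample | $1/(n\bar Mp_i)$ | $\bar M$ | $\bar M$ |

All expectations are over $i_1,\dots,i_T$, so they are finite sums.

## 4 Convergence of IPS-corrected SGD

### 4.1 Convergence Rate Analysis

For the first row of the table, the following statement gives Theorem 1 of [5]. For the second row it gives their Theorem 3. The point $w^*$ is meant to be a minimizer of $R_{\mathit{IPS}}$, but only its norm matters.

**Theorem 1.** *Suppose that every $f_i$ is convex, that $B,G>0$, and that $\|w^*\|\le B$. Run Algorithm 1 with $\eta=B/(CG\sqrt T)$, where $C=\max_i c_i$. If $\|\nabla f_{i_t}(w_t)\|\le G$ for all $t$, then*

$$
\mathbb E\big[R_{\mathit{IPS}}(\bar w)-R_{\mathit{IPS}}(w^*)\big]\le\frac{BCG}{\sqrt T}.
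$$

*Proof.* Put $v_0=w^*$ and $v_t=\eta g_t$. For $1\le t\le T$ we have $w^*-w_t=v_0+\dots+v_{t-1}$ and $\|v_t\|^2\le B^2/T$. Hence

$$
\begin{aligned}
\eta T\,\mathbb E\big[R_{\mathit{IPS}}(\bar w)-R_{\mathit{IPS}}(w^*)\big]
&\le \mathbb E\sum_{t=1}^T\eta\,\big(R_{\mathit{IPS}}(w_t)-R_{\mathit{IPS}}(w^*)\big) &&\text{(2a)}\\
&= \mathbb E\sum_{t=1}^T\eta\, c_{i_t}\big(f_{i_t}(w_t)-f_{i_t}(w^*)\big) &&\text{(2b)}\\
&\le -\,\mathbb E\sum_{0\le s<t\le T}\langle v_s,v_t\rangle &&\text{(2c)}\\
&\le \frac12\,\mathbb E\sum_{t=0}^T\|v_t\|^2\;\le\;B^2. &&\text{(2d)}
\end{aligned}
$$

Step (2a) is convexity of $R_{\mathit{IPS}}$. Step (2b) holds by (1), because $i_t$ is independent of $w_t$. In (2c), the subgradient inequality bounds the $t$-th summand by $-\langle w^*-w_t,v_t\rangle$. Step (2d) is $\|v_0+\dots+v_T\|^2\ge0$ multiplied out, followed by the norm bounds. Dividing by $\eta T=B\sqrt T/(CG)$ gives the claim. ∎

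### 4.2 Discussion

**What is removed.** To our knowledge, the simplest earlier proof is the distance recursion [4, 8], which is already much shorter than the argument in [5]. In our notation it has these stages:

1. Show that $\mathbb E[g_t\mid w_t]$ is a subgradient of $R_{\mathit{IPS}}$ at $w_t$.
2. Introduce $r_t=\mathbb E\|w_t-w^*\|^2$. Expand the square, condition on $w_t$ and use the subgradient inequality to get
$$r_{t+1}\le r_t-2\eta\,\mathbb E\big[R_{\mathit{IPS}}(w_t)-R_{\mathit{IPS}}(w^*)\big]+\eta^2C^2G^2.$$
3. Rearrange, sum over $t$, telescope and discard $r_{T+1}$.
4. Apply convexity to $\bar w$ to reach $B^2/(2\eta T)+\eta C^2G^2/2$, and substitute $\eta$.

Our proof keeps the two uses of convexity and the expansion of a square. Stage 1 and the conditioning become the scalar equality (2b). The sequence $r_t$, its recursion and the telescoping disappear. The learning rate also has a direct meaning: it gives the $T$ steps together the same squared-length budget $B^2$ as the optimum.

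The online route [1, 10, 14] also avoids stage 1, but keeps the recursion and the telescoping. The route through [12] first proves, with $S=\sum_t g_t$, the identity

$$\sum_t\langle g_t,w_t\rangle=\frac\eta2\Big(\sum_t\|g_t\|^2-\|S\|^2\Big).$$

It then needs a second estimate, $-\langle S,w^*\rangle\le\frac\eta2\|S\|^2+\frac1{2\eta}\|w^*\|^2$. Setting $v_0=w^*$ replaces both by the single step (2d).

**What remains.** The saving is in the number of steps and auxiliary objects; the mechanism of convergence is unchanged. The square in (2d) equals $\|w^*-w_{T+1}\|^2$, the quantity discarded in stage 3. Viewed as algebraic certificates, the proofs therefore coincide. Section 5.3 explains why this square is forced.

**Second moments.** Step (2d) only requires $\mathbb E\|v_t\|^2\le B^2/T$ for $t\ge1$. Theorem 1 therefore also holds when $C$ is replaced, in both the learning rate and the bound, by $\big(\sum_iP(i)c_i^2\big)^{1/2}$. For IPS-weighted SGD this number is

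$$\Big(\frac1n\sum_i p_i^{-2}\Big)^{1/2}\le\sqrt{M\bar M}\le M.$$

This recovers the dependence on the second moment noted in [7, Section 4.2].

## 5 Convergence with Weighted Sampling

Nothing in this section is needed for the proof of Theorem 1.

### 5.1 Unbiasedness

Theorem 2 of [5] says that the gradients of CounterSample are unbiased. We did not use this fact, but it can be read off from (1):

$$
\mathbb E[g_t\mid w_t]=\sum_{i=1}^nP(i)c_i\nabla f_i(w_t)=\frac1n\sum_{i=1}^n\frac{\nabla f_i(w_t)}{p_i}.
$$

The right-hand side is a (sub)gradient of $R_{\mathit{IPS}}$ at $w_t$.

### 5.2 Convergence Rate

CounterSample has $C=\bar M$. With $\eta=B/(\bar MG\sqrt T)$, Theorem 1 reads

$$
\mathbb E\big[R_{\mathit{IPS}}(\bar w)-R_{\mathit{IPS}}(w^*)\big]\le\frac{B\bar MG}{\sqrt T}, \tag{3}
$$

which is the main theorem of [5]. In particular, any $T\ge(B\bar MG/\epsilon)^2$ guarantees expected error at most $\epsilon$.

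### 5.3 Illustrative Example

The classical hard instance for subgradient methods [3, 9] shows that the chain (2) gives nothing away. Take arbitrary propensities, dimension $m=T$ and $b=B/\sqrt T$. Give every click the loss

$$
f(w)=G\max\{w^{(1)},\dots,w^{(T)},-b\},
$$

where $w^{(k)}$ is the $k$-th coordinate. As subgradient choose $Ge_k$ for the first coordinate $k$ that attains the maximum, and $0$ if no coordinate does. Then $R_{\mathit{IPS}}=\bar Mf$ has the minimizer $w^*=-b(e_1+\dots+e_T)$, of norm $B$ and value $-\bar MGb$.

Since $\eta\bar MG=b$, induction on $t$ shows that CounterSample produces $w_t=-b(e_1+\dots+e_{t-1})$ and $v_t=be_t$. All coordinates of $\bar w$ are nonpositive and the last is zero. Thus $R_{\mathit{IPS}}(\bar w)=0$, and (3) holds with equality.

The example also identifies the square, by the reasoning of [15, Lemma 3.3]. Suppose that a proof of (3), valid in every dimension, discards a term $\mathbb E\|\sum_{t=0}^Ta_tv_t\|^2$ whose coefficients do not depend on the losses. That is, suppose (3) stays true when this term is added to its left-hand side. The term must then vanish on the example, where it equals $b^2\sum_{t=1}^T(a_t-a_0)^2$. Hence $a_0=\dots=a_T$, and the term is a multiple of the square in (2d).

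## 6 Conclusion

We have proved the convergence bounds of Jagerman and de Rijke for IPS-weighted SGD and CounterSample with a single short calculation. Once the optimum is listed among the gradient steps, convexity, independence and the nonnegativity of one squared norm suffice, and they give the sharp constant for CounterSample.

The argument depends on each iterate being a plain sum of earlier steps. This holds for both algorithms of [5], but fails for projected SGD, where the distance recursion remains the natural tool. Finding equally direct proofs for projected and adaptive updates is a direction for future work.

## References

[1] N. Cesa-Bianchi, A. Conconi and C. Gentile. On the generalization ability of on-line learning algorithms. *IEEE Transactions on Information Theory* 50(9), 2004.

[2] Y. Drori and M. Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. *Mathematical Programming* 145, 2014.

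[3] Y. Drori and M. Teboulle. An optimal variant of Kelley's cutting-plane method. *Mathematical Programming* 160, 2016.

[4] G. Garrigos and R. M. Gower. Handbook of convergence theorems for (stochastic) gradient methods. arXiv:2301.11235, 2023.

[5] R. Jagerman and M. de Rijke. Accelerated convergence for counterfactual learning to rank. In *SIGIR*, 2020. arXiv:2005.10615.

[6] T. Joachims, A. Swaminathan and T. Schnabel. Unbiased learning-to-rank with biased feedback. In *WSDM*, 2017.

[7] D. Needell, N. Srebro and R. Ward. Stochastic gradient descent, weighted sampling, and the randomized Kaczmarz algorithm. arXiv:1310.5715, 2013.

[8] A. Nemirovski, A. Juditsky, G. Lan and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization* 19(4), 2009.

[9] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[10] F. Orabona. *Online Learning: A Modern Introduction Using Convex Optimization*. arXiv:1912.13213.

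[11] S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning: From Theory to Algorithms*. Cambridge University Press, 2014.

[12] M. Streeter and H. B. McMahan. No-regret algorithms for unconstrained online convex optimization. In *NIPS*, 2012. arXiv:1211.2260.

[13] P. Zhao and T. Zhang. Stochastic optimization with importance sampling. arXiv:1401.2753, 2014.

[14] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.

[15] A. Zoll and B. Grimmer. A complete characterization of optimal subgradient methods for Lipschitz convex minimization. arXiv:2607.19240, 2026.
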